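\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\fm}{\mathfrak m}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
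\title{A Short Proof of Global Convergence of Wasserstein\\ Policy Gradient via Hypercontractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein policy gradient (WPG) improves a stochastic policy by running, at every state, Langevin dynamics driven by the current soft Q-function. Zhu, Gao and Li proved that it converges globally for entropy-regularized discounted Markov decision processes with general state spaces and actions in $\R^d$: exponentially in continuous time, and geometrically up to an $O(\eta)$ error with step size $\eta$. We give a short proof of both theorems under the same assumptions. The rates are the same, and the discretization constant is three times smaller. Both theorems follow from one finite-time entropy inequality for a Langevin diffusion with a perturbed drift, which we obtain by duality from hypercontractivity and Girsanov's theorem. We never differentiate an entropy or a value function in time, and we need neither Fisher-information bounds nor calculus on Wasserstein space. The same estimates give existence and uniqueness of the flow.
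\end{abstract}

\section{Introduction}\label{sec:intro}

A policy gradient method depends on a choice of geometry for the space of policies. The Kullback--Leibler (KL) geometry leads to natural policy gradient and policy mirror descent, which converge linearly under entropy regularization~\cite{cen,lan}. For continuous actions, optimal transport gives methods that move the actions themselves~\cite{zhang,pfau}. With entropy temperature $\tau>0$ and soft Q-function $Q^\pi$, the resulting Wasserstein policy gradient (WPG) flow is
\begin{equation}\label{eq:WPGF}\tag{\texttt{WPGF}}
\partial_t\pi_t=-\diver_a\bigl(\pi_t\nabla_aQ^{\pi_t}\bigr)+\tau\Delta_a\pi_t .
\end{equation}
Its explicit discretization with step sizes $\eta_k$ is
\begin{equation}\label{eq:WPG}\tag{\texttt{WPG}}
\pi_{k+1}(\cdot\mid s)=\Law\bigl(A+\eta_k\nabla_aQ^{\pi_k}(s,A)+\sqrt{2\tau\eta_k}\,\xi\bigr),
\end{equation}
where $A\sim\pi_k(\cdot\mid s)$ and $\xi\sim\mathcal N(0,I_d)$ are independent. Both are Langevin dynamics whose target, the Gibbs policy proportional to $e^{Q^\pi/\tau}$, moves with the policy.

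Zhu, Gao and Li~\cite{zgl} proved that both dynamics converge globally, in the sup norm and on general state spaces. \v{S}i\v{s}ka and Zhang~\cite{siska} treated the flow on finite state spaces, assuming a classical solution and a coverage condition. As in the analysis of mean-field Langevin dynamics~\cite{nitanda,chizat}, both papers differentiate the value along the flow, express the derivative through a Fisher information, and apply a log-Sobolev inequality (LSI). This calculation is formally short. Its justification for weak solutions in~\cite{zgl} takes a chain rule on Wasserstein space, a stochastic integration-by-parts formula, and the differentiation of a Bellman equation in $L^\infty$. The discrete scheme then needs a second differentiation argument, along the interpolation of Vempala and Wibisono~\cite{vw}. This suggests the question:
\begin{quote}
\itshape Can both convergence theorems be derived from a single estimate, without differentiating along the dynamics?
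\end{quote}

Over a short time $h$, either dynamics is a Langevin diffusion with a \emph{fixed} target and a small drift error. The obstacle is that KL divergence has no triangle inequality, so the cost of the error cannot simply be added to the gain from the diffusion. Hypercontractivity provides a substitute. If $\rho$ satisfies $\LSI(\alpha)$ and $\dd X_t=(\tau\nabla\log\rho(X_t)+u_t)\,\dd t+\sqrt{2\tau}\,\dd B_t$, then for every $\zeta\in(0,1)$,
\begin{equation}\label{eq:key}
\KL(\Law X_h\,\|\,\rho)\le\frac{\KL(\Law X_0\,\|\,\rho)}{1+2(1-\zeta)\alpha\tau h}+\frac1{4\zeta\tau}\,\E\int_0^h|u_t|^2\,\dd t .
\end{equation}
The proof takes a few lines and requires no regularity of the laws or of the error $u$.

The duality behind~\eqref{eq:key} is known. That hypercontractivity implies entropy contraction goes back to Ahlswede and G\'acs~\cite{ag}. Salez~\cite{salez} proves it for general Markov kernels, which covers the case $u=0$, and notes that duality avoids differentiation along a semigroup. Dugar and Liang~\cite{dl} analyze proximal schemes in a similar way. Allowing a perturbed kernel amounts to the entropic formulation of hypercontractivity~\cite{cce,nair}. Our contribution is to combine this formulation with Girsanov's theorem and to show that the result replaces all of the differential analysis of WPG. The Bellman estimates of Section~\ref{sec:bellman} and the use of a fixed point on value paths come from~\cite{zgl}. We include their proofs and invoke no result of that paper.

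\paragraph{Contributions.}
\begin{itemize}
\item \emph{The flow.} We prove the exponential convergence theorem~\cite[Theorem~2]{zgl} for every weak solution, with the same rate (Theorem~\ref{thm:flow}). The proof applies~\eqref{eq:key} on a time grid. It needs only a modulus of continuity for the value, which comes from Girsanov's theorem and Jensen's inequality. The same estimate yields existence and uniqueness (Theorem~\ref{thm:wellposed}).
\item \emph{The discrete scheme.} Applying~\eqref{eq:key} to one Euler step proves~\cite[Theorem~3 and Corollary~1]{zgl}, with a step-size range three times larger and an error term three times smaller (Theorem~\ref{thm:discrete} and Corollary~\ref{cor:diminishing}).
\end{itemize}
Our subject is global convergence. We do not reprove the local rates of~\cite{zgl}, nor the additional regularity and stability properties listed in its Theorem~1, which our argument does not need.

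\paragraph{Organization.} Section~\ref{sec:model} gives the model and the classical facts that we quote. Section~\ref{sec:onestep} contains the estimates shared by the two dynamics. Sections~\ref{sec:flow} and~\ref{sec:discrete} treat continuous and discrete time, and Appendix~\ref{app:wellposed} proves well-posedness. We write $\pi_s:=\pi(\cdot\mid s)$, $\osc f:=\sup f-\inf f$ and $\Ent(\mu):=\int\mu\log\mu\,\dd a$. A divergence between policies is a function of the state.

\section{Model Setup and Preliminaries}\label{sec:model}

\subsection{Policies and Soft Bellman Operators}

The state space $\cS$ is standard Borel with a $\sigma$-finite measure $\fm$, and actions lie in $\R^d$. The data are a measurable reward $r$, a transition kernel $p(s'\mid s,a)\,\fm(\dd s')$, a discount $\gamma\in(0,1)$, an initial law $\rho_0\ll\fm$, and an action penalty $\beta|a|^2/2$ with $\beta>0$. Let $\rho_\beta(a):=Z_\beta^{-1}e^{-\beta|a|^2/(2\tau)}$ be the associated Gaussian density. A policy is a jointly measurable family of probability densities $\pi_s$ on $\R^d$. It is \emph{admissible}, written $\pi\in\Pi$, if
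\[
\cK(\pi):=\sup_s\KL(\pi_s\,\|\,\rho_\beta)<\infty .
\]
For bounded measurable $V$ and $\pi\in\Pi$, put $PV(s,a):=\int V(s')p(s'\mid s,a)\,\fm(\dd s')$ and
\begin{gather}
Q_V:=r-\tfrac\beta2|a|^2+\gamma PV,\qquad T^\star V:=\tau\log\int e^{Q_V/\tau}\,\dd a,\qquad G[V]:=e^{(Q_V-T^\star V)/\tau},\notag\\
T^\pi V:=\int(r+\gamma PV)\,\pi\,\dd a+\tau\log Z_\beta-\tau\KL(\pi\,\|\,\rho_\beta)=\int Q_V\,\pi\,\dd a-\tau\Ent(\pi).\label{eq:Tpi}
\end{gather}
The last equality holds because admissible policies have finite second moments (Lemma~\ref{lem:moment}).

Each $\cT\in\{T^\pi,T^\star\}$ preserves boundedness, is monotone, and satisfies $\cT(V+\kappa)=\cT V+\gamma\kappa$ for constants $\kappa$. It is therefore a $\gamma$-contraction in the sup norm, with fixed point $V^\pi$ or $V^\star$. Monotone iteration gives the \emph{comparison principle}:
\begin{equation}\label{eq:comparison}
V\le\cT V\ \Longrightarrow\ V\le\cT V\le\text{the fixed point of }\cT,
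\end{equation}
and likewise with all inequalities reversed. The entropy-regularized objective is $J_{\rho_0}(\pi):=\int V^\pi\,\dd\rho_0$. We set
\[
Q^\pi:=Q_{V^\pi},\qquad\pi^\star:=G[V^\star],\qquad E^\pi:=\|V^\star-V^\pi\|_\infty .
\]
Along the dynamics, $V_t:=V^{\pi_t}$ and $E(t):=E^{\pi_t}$, or $V_k:=V^{\pi_k}$ and $E_k:=E^{\pi_k}$.

\subsection{Standing Assumptions}

The following assumptions are those of~\cite{zgl}. They are in force in every statement about WPG.

\begin{assumption}[Boundedness and initialization]\label{ass:base}
The reward has finite essential infimum $r_-$ and essential supremum $r_+$, and $\cK_0:=\esssup_s\KL(\pi_{0,s}\,\|\,\rho_\beta)$ is finite.
\end{assumption}

\begin{assumption}[Action regularity]\label{ass:smooth}
The density $p$ is jointly measurable. For a.e.\ $s$, the functions $r(s,\cdot)$ and, for a.e.\ $s'$, $p(s'\mid s,\cdot)$ are $C^1$, and for all $a,\bar a$,
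\begin{align*}
|\nabla_ar(s,a)|&\le G_r,&|\nabla_ar(s,a)-\nabla_ar(s,\bar a)|&\le L_r|a-\bar a|,\\
\|\nabla_ap(\cdot\mid s,a)\|_{L^1(\fm)}&\le G_p,&\|\nabla_ap(\cdot\mid s,a)-\nabla_ap(\cdot\mid s,\bar a)\|_{L^1(\fm)}&\le L_p|a-\bar a|.
\end{align*}
\end{assumption}

The rates are expressed through $\Delta_r:=r_+-r_-$ and
\[
V_-:=\frac{r_-+\tau\log Z_\beta-\tau\cK_0}{1-\gamma},\qquad V_+:=\frac{r_++\tau\log Z_\beta}{1-\gamma},\qquad\Delta_V:=\sup V^\star-\inf V^{\pi_0}.
\]
An $\fm$-null set of states is almost surely never visited, so deleting it changes nothing at the remaining states. We delete one so that the assumptions hold at every state, and so that the extrema defining $r_\pm$, $\cK_0$, $\Delta_V$ and $E^{\pi_0}$ are the same whether taken pointwise or essentially. We then work pointwise. The conclusions imply the almost-everywhere versions stated in~\cite{zgl}.

\subsection{Classical Facts}

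A density $\rho$ satisfies $\LSI(\alpha)$ if $\int f^2\log(f^2)\,\rho\le\frac2\alpha\int|\nabla f|^2\rho$ for all smooth $f$ with $\int f^2\rho=1$. We call a drift $b_t(x)$ \emph{regular} if it is measurable, Lipschitz in $x$ uniformly in $t$, and $b_t(0)$ is bounded. We use five standard results.

\begin{enumerate}
\item[(F1)] \emph{Donsker--Varadhan formula}~\cite[Lemma~1.4.3]{de}. For probability measures on a Euclidean space, $\KL(\mu\,\|\,\nu)=\sup_{f\in C_b}\{\int f\,\dd\mu-\log\int e^f\,\dd\nu\}$. Moreover, $\int f\,\dd\mu\le\KL(\mu\,\|\,\nu)+\log\int e^f\,\dd\nu$ for all measurable $f$ bounded below. In particular, $\KL$ is weakly lower semicontinuous.

\item[(F2)] \emph{Girsanov bound}~\cite{follmer}, \cite[Proposition~1]{lehec}. Let $b$ be regular and $u$ progressively measurable. If $X_0=Y_0$ is independent of the Brownian motion $B$ and
\begin{equation}\label{eq:XY}
\dd X_t=\bigl(b_t(X_t)+u_t\bigr)\,\dd t+\sqrt{2\tau}\,\dd B_t,\qquad\dd Y_t=b_t(Y_t)\,\dd t+\sqrt{2\tau}\,\dd B_t,
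\end{equation}
then $\KL\bigl(\Law(X_0,X_h)\,\|\,\Law(Y_0,Y_h)\bigr)\le\frac1{4\tau}\E\int_0^h|u_t|^2\,\dd t$.

\item[(F3)] \emph{Log-Sobolev inequalities}~\cite{gross,hs}. The Gaussian $\rho_\beta$ satisfies $\LSI(\beta/\tau)$. If $\rho$ satisfies $\LSI(\alpha)$, then the density proportional to $e^\psi\rho$ satisfies $\LSI(\alpha e^{-\osc\psi})$.

\item[(F4)] \emph{Hypercontractivity}~\cite{gross}, \cite[Theorem~5.2.3]{bgl}. Let $\rho\propto e^\psi\rho_\beta$ satisfy $\LSI(\alpha)$, where $\psi$ is bounded and $\nabla\psi$ is Lipschitz. Let $S_hf(x):=\E[f(Y_h)\mid Y_0=x]$ for $Y$ as in~\eqref{eq:XY} with $b=\tau\nabla\log\rho$. Then, for $f\in C_b$,
\[
\|S_hf\|_{L^{p_2}(\rho)}\le\|f\|_{L^{p_1}(\rho)}\qquad\text{whenever}\quad1<p_1\le p_2\le1+(p_1-1)e^{2\alpha\tau h}.
\]

\item[(F5)] \emph{Linear Fokker--Planck equations.} Let $b$ be regular. A weakly continuous curve $(\mu_t)_{t\le T}$ of probability measures with bounded second moments solves $\partial_t\mu_t=-\diver(\mu_tb_t)+\tau\Delta\mu_t$ in distributions if and only if $\mu_t=\Law Y_t$, with $Y$ as in~\eqref{eq:XY} and $Y_0\sim\mu_0$. One direction is It\^o's formula. The other is the superposition principle~\cite[Theorem~2.5]{trevisan} together with uniqueness for Lipschitz SDEs.
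\end{enumerate}

The references for (F2) compare $B+(2\tau)^{-1/2}\int_0^\cdot u_t\,\dd t$ with $B$. Given $X_0$, the processes $X$ and $Y$ are the images of these two paths under the same solution map, so (F2) follows by data processing. In (F4), the stated case follows from that of smooth $\psi$ by mollification: $\psi$ and $\nabla\psi$ are approximated uniformly, so the LSI constants converge by (F3) and the diffusions converge by Gr\"onwall's inequality.

\section{Bellman Structure and One-Step Estimates}\label{sec:onestep}

Section~\ref{sec:bellman} shows that reducing the KL divergence to the current Gibbs policy is at least as good as a step of damped value iteration. Section~\ref{sec:kl} shows that a perturbed Langevin diffusion achieves such a reduction.

\subsection{Bellman Structure}\label{sec:bellman}

The next three lemmas correspond to~\cite[Lemmas~1, 2, 5 and~6]{zgl}; see also~\cite{geist}.

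\begin{lemma}[Bellman identity and value bounds]\label{lem:bellman}
Let $V$ be bounded and measurable.
\begin{enumerate}
\item[(i)] A policy $\pi$ is admissible if and only if $\KL(\pi\,\|\,G[V])$ is bounded. In that case,
\[
T^\pi V=T^\star V-\tau\KL(\pi\,\|\,G[V]).
\]
\item[(ii)] For $\pi\in\Pi$, we have $V^\pi\le T^\star V^\pi\le V^\star=V^{\pi^\star}\le V_+$ and
\begin{equation}\label{eq:consequences}
0\le J_{\rho_0}(\pi^\star)-J_{\rho_0}(\pi)\le E^\pi,\qquad\tau\KL(\pi\,\|\,\pi^\star)\le V^\star-V^\pi\le E^\pi .
\end{equation}
\item[(iii)] For $\pi\in\Pi$, we have $\tau\cK(\pi)\le V_+-\inf V^\pi\le(\Delta_r+\tau\cK(\pi))/(1-\gamma)$. In particular, $V^{\pi_0}\ge V_-$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (i).} The function $\tau\log(G[V]/\rho_\beta)=r+\gamma PV+\tau\log Z_\beta-T^\star V$ is bounded. Subtracting its $\pi$-average from $\tau\KL(\pi\,\|\,\rho_\beta)$ gives both claims.

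\emph{Part (ii).} By (i), $V^\pi=T^\pi V^\pi\le T^\star V^\pi$ and $T^{\pi^\star}V^\star=V^\star$. Also $T^\star V_+\le V_+$. The first chain now follows from~\eqref{eq:comparison}. It implies $V^\pi\le T^\pi V^\star=V^\star-\tau\KL(\pi\,\|\,\pi^\star)$, and hence~\eqref{eq:consequences}.

\emph{Part (iii).} By~\eqref{eq:Tpi}, $V^\pi\le T^\pi V_+\le V_+-\tau\KL(\pi\,\|\,\rho_\beta)$. The constant $v:=V_+-(\Delta_r+\tau\cK(\pi))/(1-\gamma)$ satisfies $v\le T^\pi v$, so $v\le V^\pi$.
\end{proof}

\begin{lemma}[Gibbs policies and their drifts]\label{lem:gibbs}
Let $\osc V\le\Delta$. At every state, $G[V]$ satisfies $\LSI\bigl(\frac\beta\tau e^{-(\Delta_r+\gamma\Delta)/\tau}\bigr)$, and $b_V:=\nabla_aQ_V=\tau\nabla_a\log G[V]$ is Lipschitz in $a$ with constant $\beta+L_r+\frac\gamma2L_p\Delta$. Moreover,
\begin{equation}\label{eq:drift}
|b_V+\beta a|\le G_r+G_p\|V\|_\infty,\qquad|b_V-b_{V'}|\le G_p\|V-V'\|_\infty .
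\end{equation}
\end{lemma}

\begin{proof}
Since $G[V]\propto e^{(r+\gamma PV)/\tau}\rho_\beta$, the LSI is given by (F3). The field $\int V(s')\nabla_ap(s'\mid s,a)\,\fm(\dd s')$ is bounded by $G_p\|V\|_\infty$ and is $L_p\|V\|_\infty$-Lipschitz in $a$. By Fubini's theorem, its integrals along segments are the increments of $PV$, so it equals $\nabla_aPV$. This proves~\eqref{eq:drift}. Adding a constant to $V$ does not change $b_V$, so for the Lipschitz bound we may assume $\|V\|_\infty\le\Delta/2$.
\end{proof}

Call a bounded measurable $\Phi$ a \emph{subsolution} if $\Phi\le T^\star\Phi$, and define the \emph{deficit}
\[
D_\Phi(\pi):=\sup_s\bigl(\Phi(s)-V^\pi(s)\bigr).
\]
We use two subsolutions. For $\Phi=V^\star$, the deficit is the value gap $E^\pi$. For $\Phi=V^{\pi_0}$, it vanishes at $\pi_0$ and measures how far the value has dropped. One recursion will thus give both convergence and the value bounds needed for a uniform LSI.

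\begin{lemma}[From a KL estimate to the deficit]\label{lem:step}
Let $\pi\in\Pi$, $V:=V^\pi$, $\theta\in[0,1]$ and $\delta\ge0$. Suppose that a policy $\pi^+$ satisfies
\begin{equation}\label{eq:klstep}
\KL(\pi^+\,\|\,G[V])\le(1-\theta)\KL(\pi\,\|\,G[V])+\delta
\end{equation}
at every state. Then $\pi^+\in\Pi$, and every subsolution $\Phi$ satisfies
\[
D_\Phi(\pi^+)\le\bigl(1-(1-\gamma)\theta\bigr)D_\Phi(\pi)+\frac{\tau\delta}{1-\gamma}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bellman}(i), $\pi^+$ is admissible and~\eqref{eq:klstep} reads $T^{\pi^+}V\ge(1-\theta)V+\theta T^\star V-\tau\delta$. With $\varepsilon:=\tau\delta/(1-\gamma)$, this gives
\[
T^{\pi^+}(V-\varepsilon)\ge(1-\theta)V+\theta T^\star V-\varepsilon\ge V-\varepsilon .
\]
By~\eqref{eq:comparison}, $V^{\pi^+}\ge(1-\theta)V+\theta T^\star V-\varepsilon$. Now insert $V\ge\Phi-D_\Phi(\pi)$ and its consequence $T^\star V\ge\Phi-\gamma D_\Phi(\pi)$.
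\end{proof}

\subsection{A KL Estimate for Perturbed Langevin Dynamics}\label{sec:kl}

\begin{proposition}[One-step KL estimate]\label{prop:key}
Let $\rho$ be as in \textup{(F4)}, and let $X$ be as in~\eqref{eq:XY} with $b=\tau\nabla\log\rho$. Then~\eqref{eq:key} holds for all $h>0$ and $\zeta\in(0,1)$.
\end{proposition}

\begin{proof}
Let $p_1:=1/\zeta$ and $p_2:=1+(p_1-1)(1+2\alpha\tau h)$. These exponents are allowed in (F4), and $p_2/p_1=1+2(1-\zeta)\alpha\tau h$. Write $\mathcal C:=\frac1{4\tau}\E\int_0^h|u_t|^2\,\dd t$. For $f\in C_b$, the bounded function $g:=\log S_he^f$ satisfies $\E e^{f(Y_h)-g(Y_0)}=1$. Therefore
\begin{align*}
\E f(X_h)&\le\mathcal C+\E g(X_0)&&\text{by (F1) and (F2),}\\
&\le\mathcal C+\tfrac1{p_2}\KL(\Law X_0\,\|\,\rho)+\log\|S_he^f\|_{L^{p_2}(\rho)}&&\text{by (F1) for }p_2g,\\
&\le\mathcal C+\tfrac1{p_2}\KL(\Law X_0\,\|\,\rho)+\tfrac1{p_1}\log\textstyle\int e^{p_1f}\rho\,\dd a&&\text{by (F4).}
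\end{align*}
Multiply by $p_1$, move the last term to the left, and take the supremum over $f$ using (F1).
\end{proof}

We also need a moment bound. It expresses the known sub-Gaussianity of the score of a log-smooth density~\cite{negrea,ac}.

\begin{lemma}[Moments from relative entropy]\label{lem:moment}
If $\rho$ is a positive density and $b=\tau\nabla\log\rho$ is $L$-Lipschitz, then every probability measure $\mu$ satisfies
\[
\int|b|^2\,\dd\mu\le4\tau L\,\KL(\mu\,\|\,\rho)+2\tau Ld .
\]
For $\rho=\rho_\beta$, this bounds the second moments of a policy $\pi$ in terms of $\cK(\pi)$.
\end{lemma}

\begin{proof}
Taylor's inequality gives $\rho(x+z)\ge\rho(x)\exp\bigl(z\cdot b(x)/\tau-L|z|^2/(2\tau)\bigr)$. Averaging over $z\sim\mathcal N(0,(\tau/L)I_d)$ and integrating in $x$ gives $1\ge2^{-d/2}\int e^{|b|^2/(4\tau L)}\rho\,\dd x$. Apply (F1) with $f=|b|^2/(4\tau L)$.
\end{proof}

\section{Global Convergence of the WPG Flow}\label{sec:flow}

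We use the notion of solution from~\cite[Definition~1]{zgl}, allowing also finite time intervals.

\begin{definition}[Weak solution]\label{def:weak}
Let $I$ be $[0,T]$ or $[0,\infty)$. Policies $(\pi_t)_{t\in I}$, jointly measurable in $(t,s,a)$, form a weak solution of~\eqref{eq:WPGF} if two conditions hold. First, $\esssup_s\KL(\pi_{t,s}\,\|\,\rho_\beta)$ is bounded on bounded time intervals. Second, for a.e.\ $s$, the curve $t\mapsto\pi_{t,s}$ starts at $\pi_{0,s}$, is weakly continuous, and satisfies~\eqref{eq:WPGF} in distributions.
\end{definition}

Given a weak solution, we delete one more null set of states, so that the second condition holds at every state and the entropy bounds hold at every state for rational times. By lower semicontinuity, they then hold for all times.

\begin{theorem}[Existence and uniqueness]\label{thm:wellposed}
Equation~\eqref{eq:WPGF} has a weak solution on $[0,\infty)$, which is unique up to a null set of states.
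\end{theorem}

The proof is in Appendix~\ref{app:wellposed}. Nothing in this section depends on it.

\subsection{Main Convergence Result in Continuous Time}

\begin{theorem}[Exponential convergence of the flow]\label{thm:flow}
Every weak solution of~\eqref{eq:WPGF} satisfies, for all $t\in I$, the bounds $V_0\le V_t\le V^\star$ and
\[
E(t)\le e^{-2\tau\alpha(1-\gamma)t}E(0),\qquad\alpha:=\frac\beta\tau\exp\Bigl(-\frac{\Delta_r+\gamma\Delta_V}\tau\Bigr).
\]
Moreover, $0\le J_{\rho_0}(\pi^\star)-J_{\rho_0}(\pi_t)\le E(t)$ and $\tau\sup_s\KL(\pi_{t,s}\,\|\,\pi^\star_s)\le E(t)$.
\end{theorem}

\paragraph{Proof strategy.} We cut $[0,t]$ into $n$ equal intervals and freeze the Gibbs policy at the start of each. Section~\ref{sec:continuity} shows that the drift error on the $k$th interval is $O(k^{-1/2})$. Proposition~\ref{prop:key} and Lemma~\ref{lem:step} then contract the deficit on each interval, with a total error of order $(\log n)/n$.

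\subsection{Continuity of Policy Evaluation}\label{sec:continuity}

The only delicate term in~\eqref{eq:Tpi} is the entropy. The next lemma is a derivative-free form of the HWI inequality~\cite{ov}. Its proof is in the spirit of Wu's proof of that inequality by Gaussian smoothing; see~\cite[Section~2]{cf}.

\begin{lemma}[Entropy comparison]\label{lem:entropy}
Let $X,Y$ be square-integrable random vectors in $\R^d$ with densities $\mu,\nu$ of finite entropy. If $\KL(\Law(X+z)\,\|\,\mu)\le A|z|^2$ for all $z\in\R^d$, then
\[
\Ent(\mu)-\Ent(\nu)\le\sqrt{2dA}\,\|X-Y\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Let $\xi\sim\mathcal N(0,\sigma^2I_d)$ have density $\phi$ and be independent of $(X,Y)$. The hypothesis says that $\E\log[\mu(X)/\mu(X+z)]\le A|z|^2$, so $\E\log\mu(X+\xi)\ge\Ent(\mu)-Ad\sigma^2$. Consider
\[
\Lambda:=\frac{\mu(X+\xi)}{\nu(Y)}\cdot\frac{\phi(X+\xi-Y)}{\phi(\xi)} .
\]
Integrating out $\xi$ gives $\E\Lambda=\E[(\mu*\phi)(Y)/\nu(Y)]\le1$. By Jensen's inequality,
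\[
0\ge\E\log\Lambda\ge\Ent(\mu)-Ad\sigma^2-\Ent(\nu)-\frac{\E|X-Y|^2}{2\sigma^2}.
\]
Optimizing over $\sigma$ proves the claim.
\end{proof}

An \emph{input} is a bounded measurable function $U:[0,T]\times\cS\to\R$. It generates the laws
\begin{equation}\label{eq:input}
\pi^U_{t,s}:=\Law X^U_t,\qquad\dd X^U_t=b_{U_t}(s,X^U_t)\,\dd t+\sqrt{2\tau}\,\dd B_t,\qquad X^U_0\sim\pi_{0,s}.
\end{equation}
The drift is regular by Lemma~\ref{lem:gibbs}, and Picard iteration shows that these laws are measurable in $(t,s)$.

\begin{lemma}[Policy evaluation along a diffusion]\label{lem:continuity}
Let $\cK(\pi_0)\le K$, and let $U,U'$ be inputs bounded by $M$. There is a constant $c$, depending only on $K$, $M$, the model and an upper bound for $T$, such that for $0<t\le t'\le T$,
\begin{align}
\cK(\pi^U_t)&\le K+ct,\label{eq:growth}\\
\bigl\|V^{\pi^U_t}-V^{\pi^{U'}_{t'}}\bigr\|_\infty&\le\frac c{\sqrt t}\Bigl(\sqrt{t'-t}+t\,\|U-U'\|_\infty\Bigr).\label{eq:modulus}
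\end{align}
\end{lemma}

\begin{proof}
We let $c$ change from line to line. Proposition~\ref{prop:key} with $\rho=\rho_\beta$ and $\zeta=\frac12$ gives~\eqref{eq:growth}, since the error $b_{U_t}+\beta a$ is bounded by~\eqref{eq:drift}. In particular, the laws~\eqref{eq:input} are absolutely continuous, so they have jointly measurable densities and form admissible policies. Their values and second moments are bounded by $c$, by Lemmas~\ref{lem:bellman} and~\ref{lem:moment}.

Fix $s$, and drive $X^U$ and $X^{U'}$ by the same initial point and Brownian motion. The moment bound gives $\|X^{U'}_{t'}-X^{U'}_t\|_{L^2}\le c\sqrt{t'-t}$. Gr\"onwall's inequality and~\eqref{eq:drift} give $|X^U_t-X^{U'}_t|\le ct\|U-U'\|_\infty$. Thus $X:=X^U_t$ and $Y:=X^{U'}_{t'}$ satisfy
\[
\|X-Y\|_{L^2}\le cw,\qquad w:=\sqrt{t'-t}+t\|U-U'\|_\infty .
\]

To apply Lemma~\ref{lem:entropy}, we use Wang's shift coupling~\cite{wang}; see also~\cite[Section~4.1]{ac}. For $z\in\R^d$, the process $q\mapsto X^U_q+qz/t$ solves~\eqref{eq:input} on $[0,t]$ with the drift error
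\[
u_q=z/t+b_{U_q}(s,X^U_q)-b_{U_q}(s,X^U_q+qz/t),\qquad|u_q|\le c|z|/t .
\]
By (F2), $\KL(\Law(X+z)\,\|\,\Law X)\le c|z|^2/t$. The same bound holds for $Y$, because $t'\ge t$. Lemma~\ref{lem:entropy}, used in both directions, shows that the entropies of $X$ and $Y$ differ by at most $cw/\sqrt t$.

Finally, write $\pi:=\pi^U_t$, $\pi':=\pi^{U'}_{t'}$ and $V:=V^\pi$. Since $|\nabla_aQ_V|\le c(1+|a|)$, the Cauchy--Schwarz inequality gives $|\E Q_V(s,X)-\E Q_V(s,Y)|\le cw$. Hence $\|T^{\pi'}V-T^\pi V\|_\infty\le cw/\sqrt t$ by~\eqref{eq:Tpi}. As $T^\pi V=V$ and $T^{\pi'}$ is a $\gamma$-contraction, $\|V^{\pi'}-V\|_\infty\le\|T^{\pi'}V-V\|_\infty/(1-\gamma)$, which proves~\eqref{eq:modulus}.
\end{proof}

The value path of a jointly measurable family of admissible policies is jointly measurable, being the limit of $(T^{\pi_t})^n0$. For a weak solution on $[0,T]$, the values and second moments are bounded, by Lemmas~\ref{lem:bellman} and~\ref{lem:moment}. Therefore (F5) and~\eqref{eq:growth} show that the weak solutions on $[0,T]$ are exactly the paths
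\begin{equation}\label{eq:fixed}
\pi=\pi^U,\qquad\text{where $U$ is an input with $U_t=V^{\pi^U_t}$ for all }t\in[0,T].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:flow}}

\begin{proof}
It suffices to treat $I=[0,T]$. Let $\alpha'$ be any common LSI constant of the Gibbs policies $G[V_t]$, $t\le T$. One exists by Lemma~\ref{lem:gibbs}, because the values are bounded. We claim that every subsolution $\Phi$ satisfies
\begin{equation}\label{eq:deficit}
D_\Phi(\pi_t)\le e^{-2\tau\alpha'(1-\gamma)t}D_\Phi(\pi_0),\qquad0<t\le T.
\end{equation}

Fix $t$, $\zeta\in(0,1)$ and $n\ge1$, and put $h:=t/n$. Constants $c$ below do not depend on $n$, $k$, $\zeta$ or the state. By~\eqref{eq:fixed}, on $[kh,(k+1)h]$ the action follows the Langevin diffusion for $G[V_{kh}]$ with drift error $u_q=(b_{V_q}-b_{V_{kh}})(s,X_q)$. This error satisfies
\[
|u_q|\le G_p\|V_q-V_{kh}\|_\infty\le\frac c{\sqrt{k+1}},
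\]
by~\eqref{eq:modulus} with $U'=U$ when $k\ge1$, and by boundedness of the values when $k=0$. Proposition~\ref{prop:key} therefore gives~\eqref{eq:klstep} for $\pi=\pi_{kh}$ and $\pi^+=\pi_{(k+1)h}$, with
\[
1-\theta=\frac1{1+2(1-\zeta)\alpha'\tau h},\qquad\delta=\frac{ch}{\zeta(k+1)} .
\]
Applying Lemma~\ref{lem:step} for $k=0,\dots,n-1$ yields
\[
D_\Phi(\pi_t)\le\bigl(1-(1-\gamma)\theta\bigr)^nD_\Phi(\pi_0)+\frac{c(1+\log n)}{\zeta n}.
\]
As $n\to\infty$, we have $n\theta\to2(1-\zeta)\alpha'\tau t$. Letting $n\to\infty$ and then $\zeta\to0$ proves~\eqref{eq:deficit}.

Taking $\Phi=V_0$ in~\eqref{eq:deficit} gives $V_t\ge V_0$. Since $V_t\le V^\star$, it follows that $\osc V_t\le\Delta_V$, so Lemma~\ref{lem:gibbs} allows $\alpha'=\alpha$. Taking $\Phi=V^\star$ now gives the stated rate. The remaining assertions are~\eqref{eq:consequences}.
\end{proof}

\begin{remark}[Comparison with the differential proof]
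The proof in~\cite{zgl} rests on the dissipation identity of its Lemma~3. That identity and its integration use the entropy subgradient and chain rule on Wasserstein space (Lemma~12), Fisher-information bounds (Lemma~13), time derivatives of the reward, transition operator and value (Lemma~15), and the limit of $V_t$ as $t\downarrow0$. None of these appears above. Lemmas~\ref{lem:entropy} and~\ref{lem:continuity} supply all the regularity we need, because the drift error enters~\eqref{eq:key} quadratically. The main additional input is Gross's theorem (F4), which concerns one fixed reversible diffusion.
\end{remark}

\section{Global Convergence of Discrete-Time WPG}\label{sec:discrete}

The discrete scheme uses only Section~\ref{sec:onestep}. The target is now fixed during each step, and the drift error comes from freezing the action.

\subsection{Main Convergence Results in Discrete Time}

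Put $\ell:=V_--\tau$ and $\bar\Delta_V:=V_+-\ell$, and define
\begin{align*}
L&:=\beta+L_r+\frac\gamma2L_p\bar\Delta_V,&\bar\alpha&:=\frac\beta\tau\exp\Bigl(-\frac{\Delta_r+\gamma\bar\Delta_V}\tau\Bigr),\\
\bar\lambda&:=\frac12\bar\alpha\tau(1-\gamma),&C&:=\frac{2dL^2}{\bar\alpha(1-\gamma)^2}.
\end{align*}
These are the constants of~\cite{zgl}, except that its $C$ has $6$ in place of $2$. The two statements below therefore imply~\cite[Theorem~3 and Corollary~1]{zgl}.

\begin{theorem}[Geometric convergence to a neighborhood of the optimum]\label{thm:discrete}
For a constant step size $0<\eta\le\tau/C$, every iterate of~\eqref{eq:WPG} is admissible and satisfies $\ell\le V_k\le V_+$ and
\[
E_k\le e^{-\bar\lambda\eta k}E_0+C\eta .
\]
Moreover, $0\le J_{\rho_0}(\pi^\star)-J_{\rho_0}(\pi_k)\le E_k$ and $\tau\sup_s\KL(\pi_{k,s}\,\|\,\pi^\star_s)\le E_k$.
\end{theorem}

\begin{corollary}[Diminishing step sizes]\label{cor:diminishing}
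If $k_0\ge2C/(\bar\lambda\tau)$ and $\eta_k=2/(\bar\lambda(k+k_0))$, then $E_k\le C_2/(k+k_0)$ for all $k\ge0$, where $C_2:=\max\{k_0E_0,4C/\bar\lambda\}$.
\end{corollary}

\subsection{Proofs for Constant and Diminishing Step Sizes}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
We first allow arbitrary steps $0<\eta_k\le\tau/C$. Suppose that $\pi_k\in\Pi$ and $D_{V_0}(\pi_k)\le\tau$, as is true for $k=0$. Then $\ell\le V_k\le V_+$ by Lemma~\ref{lem:bellman}. Fix a state $s$. By Lemma~\ref{lem:gibbs}, $\rho:=G[V_k](\cdot\mid s)$ satisfies $\LSI(\bar\alpha)$, and $b:=\tau\nabla\log\rho$ is $L$-Lipschitz. Write $\eta:=\eta_k$, $x:=\bar\alpha\tau\eta$ and $\mathcal H:=\KL(\pi_{k,s}\,\|\,\rho)$.

For $X_0\sim\pi_{k,s}$, the process $X_t:=X_0+tb(X_0)+\sqrt{2\tau}B_t$ has law $\pi_{k+1,s}$ at time $\eta$. It has the form~\eqref{eq:XY} with $u_t=b(X_0)-b(X_t)$, and Lemma~\ref{lem:moment} gives
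\[
\E|u_t|^2\le L^2\bigl(t^2\E|b(X_0)|^2+2\tau d\,t\bigr)\le2\tau L^2\bigl(Lt^2(2\mathcal H+d)+d\,t\bigr).
\]
By Proposition~\ref{prop:key} with $\zeta=\frac12$,
\[
\KL(\pi_{k+1,s}\,\|\,\rho)\le\Bigl(\frac1{1+x}+\frac23(L\eta)^3\Bigr)\mathcal H+\Bigl(\frac12+\frac{L\eta}3\Bigr)dL^2\eta^2 .
\]
The step-size bound gives $L^2\eta\le\bar\alpha\tau/2$, and $\bar\alpha\tau\le\beta\le L$. Hence $x\le L\eta\le\frac12$ and $(L\eta)^3\le x/4$. The coefficient of $\mathcal H$ is thus at most $1-\frac23x+\frac16x=1-\frac x2$, and~\eqref{eq:klstep} holds with $\theta=x/2$ and $\delta=dL^2\eta^2$. By Lemma~\ref{lem:step}, $\pi_{k+1}\in\Pi$ and, for every subsolution $\Phi$,
\begin{equation}\label{eq:recursion}
D_\Phi(\pi_{k+1})\le(1-\bar\lambda\eta_k)\,D_\Phi(\pi_k)+\bar\lambda\eta_k\cdot C\eta_k .
\end{equation}

The right-hand side is a convex combination of $D_\Phi(\pi_k)$ and $C\eta_k\le\tau$. For $\Phi=V_0$, it is at most $\tau$. This closes the induction, so~\eqref{eq:recursion} holds for all $k$. For $\Phi=V^\star$ and a constant step, \eqref{eq:recursion} reads $E_{k+1}-C\eta\le(1-\bar\lambda\eta)(E_k-C\eta)$, and iterating gives the rate. The remaining assertions are~\eqref{eq:consequences}.
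\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diminishing}]
The steps are at most $\tau/C$, and $E_0\le C_2/k_0$. If $E_k\le C_2/n$ with $n:=k+k_0$, then~\eqref{eq:recursion} gives $E_{k+1}\le(1-2/n)C_2/n+C_2/n^2\le C_2/(n+1)$.
\end{proof}

\begin{remark}[Comparison with the interpolation argument]
The one-step bound of~\cite[Lemma~7]{zgl} follows~\cite{vw} in differentiating $\KL(\Law X_t\,\|\,\rho)$ along the same process $X$. This requires the density bounds, continuity equation, cutoff arguments and initial-time continuity of~\cite[Appendix~D]{zgl}. Proposition~\ref{prop:key} involves only the two endpoint laws and $\E|u_t|^2$, so these steps are not needed.
\end{remark}

\section{Concluding Remarks}

Over a short interval, both WPG dynamics are perturbations of the Langevin diffusion for the current Gibbs policy. Hypercontractivity turns this into a KL estimate, and the comparison principle turns the KL estimate into a step of damped value iteration. Only the source of the drift error differs between the two theorems. Since Proposition~\ref{prop:key} allows any adapted error, it may also be useful when $\nabla_aQ^\pi$ is only approximated.

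\appendix
\section{Well-Posedness of the Flow}\label{app:wellposed}

As in~\cite[Appendix~C]{zgl}, we look for a fixed point on value paths. Working on short intervals makes it unnecessary to clip the values.

\begin{proof}[Proof of Theorem~\ref{thm:wellposed}]
\emph{Step 1: short intervals.} Fix $K$. By Lemma~\ref{lem:bellman}, there is $M$ such that $\|V^\pi\|_\infty\le M$ whenever $\cK(\pi)\le K+1$. Let $c$ be the constant of Lemma~\ref{lem:continuity} for these $K,M$ and horizons at most one. Choose $T\le1$ with $c\sqrt T\le\frac12$, and take any initial policy with $\cK(\pi_0)\le K$. By~\eqref{eq:growth}, the map $U\mapsto(V^{\pi^U_t})_{t\le T}$ preserves the complete set of inputs with $\|U\|_\infty\le M$. By~\eqref{eq:modulus} with $t'=t$, it is a $\frac12$-contraction. It therefore has exactly one fixed point in this set, which gives a weak solution on $[0,T]$ by~\eqref{eq:fixed}.

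\emph{Step 2: existence.} Take $K:=(V_+-V_-)/\tau\ge\cK_0$. Theorem~\ref{thm:flow} on $[0,T]$ gives $V_T\ge V_0\ge V_-$, so $\cK(\pi_T)\le K$ by Lemma~\ref{lem:bellman}(iii). We may therefore restart from $\pi_T$ with the same $T$, and so on indefinitely. By the Markov property, the concatenated path satisfies~\eqref{eq:fixed} on every bounded interval.

\emph{Step 3: uniqueness.} Given two weak solutions and a finite horizon, let $K$ bound $\cK(\pi_t)$ for both up to that horizon. On the interval from Step~1, both value paths are fixed points bounded by $M$. They coincide, and so do the policies. Repeating this finitely many times reaches the horizon.
\end{proof}

\end{document}
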